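# Three explicit points give the flat lower envelope of bounded monomials on two-variable cones for n ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a monomial with positive exponents in at least three nonnegative variables, with its value confined to an interval $[\ell,u]$ and two of its variables confined to a cone. Yang and Zhang answered a question of Belotti by showing that its lower convex envelope equals $\ell$ on the convexified domain. Their proof obtains two points of a level set as roots of a nonlinear equation along a chord. We give a simpler proof, in which three points of the level set are written down explicitly. It needs no continuity argument, no root finding and no separate treatment of $\ell=0$. The only inequality it quotes is the weighted arithmetic–geometric mean inequality.

**Keywords:** Convex envelope; Monomial; Two-variable cone; Closed-form certificate

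**AMS Classification 2020:** 90C26; 52A20; 26B25

## 1. Introduction

Let

$$f(x)=\prod_{k=1}^n x_k^{a_k},\qquad x\in\mathbb R^n_+,\quad a\in\mathbb R^n_{++}. \tag{1}$$

Given distinct indices $i,j$ and numbers $0<p<q$ and $0\le \ell<u<\infty$, put

$$W_{ij}:=\{x\in\mathbb R^n_+: px_i\le x_j\le qx_i\},\qquad T_{\ell,u}:=\{x\in W_{ij}:\ell\le f(x)\le u\}. \tag{2}$$

The object of study is the epigraph hull

$$\mathcal E^-_{\ell,u}:=\operatorname{conv}\{(x,z): x\in T_{\ell,u},\ z\ge f(x)\}. \tag{3}$$

The lower convex envelope $\operatorname{vex}_{T_{\ell,u}}f(x)$ is the infimum of all $z$ with $(x,z)\in\mathcal E^-_{\ell,u}$, where $\inf\emptyset=+\infty$. Belotti [1] computed it for $n=2$ and asked for it when $n>2$. Yang and Zhang [2, Theorem 1.1] gave the following answer, which we reprove in full.

**Theorem 1.1 (Flat lower envelope; Yang and Zhang).** *Let $n\ge3$, $a\in\mathbb R^n_{++}$, $i\ne j$, $0<p<q$ and $0\le\ell<u<\infty$. Then*

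$$\mathcal E^-_{\ell,u}=\{(x,z): x\in W_{ij},\ f(x)\ge\ell,\ z\ge\ell\}. \tag{4}$$

*Hence $\operatorname{vex}_{T_{\ell,u}}f(x)$ equals $\ell$ if $x\in W_{ij}$ and $f(x)\ge\ell$, and equals $+\infty$ otherwise.*

As in [2], the task is to express a point $x\in W_{ij}$ with $f(x)>\ell$ as a convex combination of points of $W_{ij}$ at which $f=\ell$. Think of a coordinate other than $x_i,x_j$ as height. The level set passes directly below $x$. It also contains a point $P$ at twice the height of $x$, obtained by shrinking the other coordinates. Take a level point $Q$ whose horizontal position is opposite to that of $P$, as seen from $x$. Since $Q$ has nonnegative height, the midpoint of $P$ and $Q$ is at or directly above $x$. So $x$ lies between two points of the convex hull.

The closest earlier argument is that of [2, Theorem 2.5]. It follows a chord through $x$ on which $x_j/x_i$ is constant and at whose ends $f$ vanishes. For a positive level, the intermediate value theorem supplies a root on each side of $x$, and [2] computes these roots by bisection. For level zero, the ends of the chord are used instead. The same chord occurs at level $u$ in Belotti's proof of the upper envelope [1, Proposition 3, Case 2]. The chord argument is itself short. What the present proof removes is its existence step, along with the parametrized path and the distinction between zero and positive levels. The cost is a third point.

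Several ingredients are borrowed. The reduction to a level-set identity comes from [2], and the convexity of superlevel sets is standard [1, Lemma 1]. Belotti trades one large coordinate against two small ones to show that $T_{\ell,u}$ is unbounded [1, Lemma 4]. At level zero our formula reduces to splitting a point between complementary coordinate subspaces, a device familiar from orthogonal disjunctions [3]. A general theorem of Tawarmalani and Richard [4, Theorem 1] on hulls of level sets of continuous functions offers another route to the identity, which we do not use.

Sections 2 and 3.1 contain the entire proof of Theorem 1.1. The rest of Section 3 recovers the graph hull and explains the assumption $n\ge3$. Section 4 gives the explicit weights and two further consequences.

## 2. Methods

### 2.1. Notation and convexity

The assumptions of Theorem 1.1 are in force unless stated otherwise. For $\xi\ge0$, write

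$$L_\xi:=\{x\in W_{ij}:f(x)=\xi\},\qquad S_\xi:=\{x\in W_{ij}:f(x)\ge\xi\}.$$

Since $n\ge3$, we may number the variables so that $n\notin\{i,j\}$. Write $x=(y,t)$ with $t=x_n$, and set $c:=a_1+\dots+a_{n-1}>0$ and $b:=a_n>0$. The inequalities $px_i\le x_j\le qx_i$ are homogeneous and do not involve $t$. Thus, for $x=(y,t)\in W_{ij}$ and $r,s\ge0$,

$$(ry,st)\in W_{ij},\qquad f(ry,st)=r^c s^b f(x). \tag{5}$$

**Lemma 2.1 (Superlevel sets).** *The set $S_\xi$ is convex for every $\xi\ge0$.*

*Proof.* Let $x,x'\in S_\xi$ and $0<\lambda<1$. The weighted arithmetic–geometric mean inequality gives $\lambda x_k+(1-\lambda)x'_k\ge x_k^\lambda (x'_k)^{1-\lambda}$ for each $k$. Hence

$$f(\lambda x+(1-\lambda)x')\ge f(x)^\lambda f(x')^{1-\lambda}\ge\xi .$$

The cone $W_{ij}$ is convex, so the claim follows. □

### 2.2. The level-set identity from three points

**Theorem 2.2 (Three-point convexification).** *For $n\ge3$ and every $\xi\ge0$, we have $\operatorname{conv}(L_\xi)=S_\xi$.*

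*Proof.* Lemma 2.1 gives $\operatorname{conv}(L_\xi)\subseteq S_\xi$. For the converse, let $x=(y,t)\in S_\xi\setminus L_\xi$, so that $\theta:=\xi/f(x)\in[0,1)$. Define

$$\varepsilon:=\Big(\frac{\theta}{2^b}\Big)^{1/c},\qquad \delta:=\Big(\frac{\theta}{(2-\varepsilon)^c}\Big)^{1/b},\qquad \rho:=\theta^{1/b}. \tag{6}$$

Then $\varepsilon,\rho\in[0,1)$ and $\delta\ge0$. By (5), the points

$$P:=(\varepsilon y,\,2t),\qquad Q:=((2-\varepsilon)y,\,\delta t),\qquad R:=(y,\,\rho t) \tag{7}$$

lie in $W_{ij}$, and $f$ takes the value $\theta f(x)=\xi$ at each of them. The midpoint of $P$ and $Q$ is $(y,(1+\delta/2)t)$. Since $\rho<1\le1+\delta/2$, the point $x$ lies on the segment joining $R$ to this midpoint. Hence $x\in\operatorname{conv}(L_\xi)$. □

## 3. Results

### 3.1. The lower envelope

*Proof of Theorem 1.1.* The right side of (4) is $S_\ell\times[\ell,\infty)$. This set is convex by Lemma 2.1 and contains every $(x,z)$ with $x\in T_{\ell,u}$ and $z\ge f(x)$. It therefore contains $\mathcal E^-_{\ell,u}$.

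Conversely, let $z\ge\ell$. Since $L_\ell\subseteq T_{\ell,u}$, we have $L_\ell\times\{z\}\subseteq\mathcal E^-_{\ell,u}$. Taking convex hulls and applying Theorem 2.2 gives $S_\ell\times\{z\}\subseteq\mathcal E^-_{\ell,u}$. This proves (4), and taking the infimum over $z$ gives the envelope. □

### 3.2. The graph hull

In [2, Theorems 3.9 and 3.11], the hull of the graph

$$\mathcal G_{\ell,u}:=\{(x,f(x)):x\in T_{\ell,u}\}$$

is obtained by intersecting (4) with the upper envelope. It also follows directly from Theorem 2.2 and Belotti's scaling along rays [1, Proposition 1].

Let $\beta:=b+c$. For $z\in[\ell,u]$, put $\sigma(z):=z^{1/\beta}$ if $\beta\le1$. If $\beta>1$, let $\sigma$ be the affine function that agrees with $z^{1/\beta}$ at $\ell$ and $u$. In both cases $\sigma$ is convex and $\sigma(z)\le z^{1/\beta}$ on $[\ell,u]$.

**Corollary 3.1 (Graph hull).** *Under the assumptions of Theorem 1.1,*

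$$\operatorname{conv}(\mathcal G_{\ell,u})=\{(x,z):x\in W_{ij},\ \ell\le z\le u,\ \sigma(z)\le f(x)^{1/\beta}\}. \tag{8}$$

*Proof.* The function $f^{1/\beta}$ is a weighted geometric mean, so it is concave and positively homogeneous of degree one. Thus the right side of (8) is convex, and it contains $\mathcal G_{\ell,u}$.

Let $(x,z)$ belong to the right side. If $\sigma(z)=z^{1/\beta}$, then $x\in S_z=\operatorname{conv}(L_z)$. As $L_z\times\{z\}\subseteq\mathcal G_{\ell,u}$, the point $(x,z)$ lies in the hull.

Otherwise $\beta>1$ and $z=(1-\lambda)\ell+\lambda u$ with $0<\lambda<1$. Then $\sigma(z)=(1-\lambda)\ell^{1/\beta}+\lambda u^{1/\beta}>0$. For $\xi\in\{\ell,u\}$, the point $x^{(\xi)}:=\xi^{1/\beta}x/\sigma(z)$ lies in $S_\xi$, so $(x^{(\xi)},\xi)$ is in the hull by the first case. Finally,

$$(x,z)=(1-\lambda)(x^{(\ell)},\ell)+\lambda(x^{(u)},u).\qquad\square$$

The constraint $f(x)\ge\ell$, listed separately in [2], is implied by (8) because $\sigma(z)\ge\ell^{1/\beta}$.

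### 3.3. The dimension assumption

The assumption $n\ge3$ was used only to obtain (5), and it cannot be dropped [1,2]. If $n=2$, then $f(x)\ge p^{a_j}x_i^{a_i+a_j}$ and $x_j\le qx_i$ on $W_{ij}$. So $T_{\ell,u}$ is bounded, whereas $S_\ell$ is not, and (4) fails.

## 4. Discussion

### 4.1. A certificate in closed form

The convex combination in the proof of Theorem 2.2 is

$$x=\frac{(1-\rho)P+(1-\rho)Q+\delta R}{2(1-\rho)+\delta}. \tag{9}$$

Formulas (6), (7) and (9) thus certify membership in the hull without the bisection step of [2, Algorithm 1]. For $\xi=0$ they reduce to $x=\tfrac12(0,2t)+\tfrac12(2y,0)$.

**Example 4.1.** Take $f(x)=x_1x_2x_3$, the cone $x_1\le x_2\le2x_1$, the level $\xi=1$ and the point $x=(2,2,2)$. Then $\varepsilon=1/4$, $\delta=2/49$ and $\rho=1/8$, and (9) reads

$$(2,2,2)=\tfrac{343}{702}\big(\tfrac12,\tfrac12,4\big)+\tfrac{343}{702}\big(\tfrac72,\tfrac72,\tfrac4{49}\big)+\tfrac{16}{702}\big(2,2,\tfrac14\big).$$

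Each of the three points on the right has coordinate product $1$.

### 4.2. Further consequences

Theorem 2.5 of [2] also states that two level points suffice. Theorem 1.1 does not need this fact, but a single continuity argument recovers it, with equal weights.

**Proposition 4.2 (Midpoint representation).** *For $n\ge3$ and $\xi\ge0$, every $x\in S_\xi$ is the midpoint of two, possibly equal, points of $L_\xi$.*

*Proof.* For $\xi=0$, use $(0,2t)$ and $(2y,0)$. For $\xi>0$, let $\rho:=(\xi/f(x))^{1/b}\in(0,1]$. By (5), the two points

$$\big((1\pm\tau)y,\ \rho(1\pm\tau)^{-c/b}\,t\big),\qquad 0\le\tau<1,$$

lie in $L_\xi$. Their midpoint is $(y,\kappa(\tau)t)$, where

$$\kappa(\tau):=\tfrac{\rho}{2}\big((1+\tau)^{-c/b}+(1-\tau)^{-c/b}\big).$$

The function $\kappa$ is continuous, satisfies $\kappa(0)\le1$, and tends to infinity as $\tau\to1$. It therefore takes the value $1$. □

**Proposition 4.3 (Products of cones).** *Let $1\le m<n$, and let $K_1\subseteq\mathbb R^m_+$ and $K_2\subseteq\mathbb R^{n-m}_+$ be convex cones containing the origin. For $a\in\mathbb R^n_{++}$ and $0\le\ell<u<\infty$, the conclusions of Theorem 1.1 hold with $K_1\times K_2$ in place of $W_{ij}$.*

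*Proof.* Write $x=(y,t)$ with $y\in K_1$ and $t\in K_2$. Let $c$ and $b$ be the sums of the exponents in the two blocks. Then (5) holds, and the proofs in Sections 2 and 3.1 use nothing else about the domain except its convexity. □

### 4.3. Limitations

The proof requires positive exponents and two blocks of variables that can be rescaled independently. Proposition 4.3 permits any number of ratio constraints within each block. It does not cover constraints that link the blocks, or finite upper bounds on individual variables, since these may exclude the points (7).

## 5. Conclusion

For positive exponents and $n\ge3$, the theorem of Yang and Zhang follows from the arithmetic–geometric mean inequality and the three points (7). One of these points lies below the given point, and the midpoint of the other two lies at or above it. The same formulas serve every $\ell\ge0$ and give an exact certificate of membership in the hull.

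## References

1. Belotti P. Convex envelopes of bounded monomials on two-variable cones. *Math Program.* 2025;211(1–2):93–123. https://doi.org/10.1007/s10107-025-02212-5. Statement numbers refer to the preprint arXiv:2308.12650.
2. Yang Y, Zhang Y. Flat lower envelopes solve bounded monomial convexification on two-variable cones. *Int J Optim Control Theor Appl.* 2026;16(4):1404–1420. https://doi.org/10.36922/IJOCTA026220100
3. Tawarmalani M, Richard J-PP, Chung K. Strong valid inequalities for orthogonal disjunctions and bilinear covering sets. *Math Program.* 2010;124:481–512.
4. Tawarmalani M, Richard J-PP. *Decomposition Techniques in Convexification of Inequalities.* Working Paper No. 1281, Krannert School of Management, Purdue University; 2013.
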